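# A Phase Transition in Rotation-Aware Randomized Smoothing Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A rotation-invariant classifier under Gaussian smoothing has two robustness certificates: a simple one based on group orbits, and a tight one that has only been evaluated numerically, in two and three dimensions. We ask for which point clouds $X\in\mathbb R^{N\times D}$ they agree up to a constant factor. The answer is governed by the Frobenius norm of the pseudoinverse $X^+$. For clouds whose singular values are large compared to the noise level $\sigma$, there is a sharp threshold at $\sigma\|X^+\|=1$. Below it, the orbit-based certificate loses a bounded factor. Above it, the loss is unbounded, and even the mirror image of $X$ is certifiably robust. For models that are also reflection-invariant, we enclose the tight certified region of every cloud between two balls in explicit metrics on Gram matrices. No constant depends on $N$, $D$ or $X$.

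## 1 Introduction

Randomized smoothing [2] certifies a classifier using only its prediction probability under Gaussian noise. Schuchardt and Günnemann [1] showed that known invariances yield stronger guarantees. Their *orbit-based* certificate aligns the perturbed input with the clean one and then applies the usual bound. Their *tight* certificate optimizes over all invariant classifiers.

For rotations, they proved that the tight certificate is strictly stronger. Their experiments in two and three dimensions nevertheless found little difference once $\sigma$ was small relative to $\|X\|$. Rotation invariance also arises in high dimension, for example in models that only use inner products of feature vectors [4]. This suggests the following question:

*Which property of a point cloud decides whether its orbit-based certificate is close to optimal?*

It is not the norm of the cloud. Each principal direction, with singular value $s$, contributes about $\sigma^2/s^2$ to the uncertainty about the cloud's orientation, and these contributions add up. Once their sum exceeds one, the weakest directions and the handedness of the cloud can no longer be recovered, even if every singular value is far above $\sigma$.

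Our main contributions are

- an explicit inequality for equivariant statistics of a noisy point cloud (Theorem 1),
- closed-form certificates for rotation and reflection invariance in every dimension (Theorem 2), with a converse (Theorem 3),
- a sharp threshold for the near-optimality of the orbit-based certificate (Theorem 4 and Corollary 1).

## 2 Related work

**Invariance-aware certificates.** The closest work is [1]. Its tight rotation certificates cover $D\in\{2,3\}$ and require Monte Carlo evaluation, and reflections are left open. Its comparison with the orbit-based certificate is a strict inequality with no bound on the gap. Distances between orbits also underlie the certificates for equivariant tasks in [3].

**Inference under group actions.** Our problem amounts to comparing two noncentral Wishart laws, whose densities involve hypergeometric functions of a matrix argument [5]. Recovery of a cloud from noisy rotated copies is studied in [6, 7], for fixed dimensions and large noise. A high-dimensional transition for cyclic shifts is proved in [8]. Dimension-free estimates of total variation are known for Gaussians [9]. We know of no earlier dimension-free criterion for distinguishing arbitrary noncentral Wishart laws.

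**Random matrices.** The equation $\sum_j(s_j^2+\lambda)^{-1}=1$ is familiar from the limiting spectra of deformed i.i.d. matrices [10, 11]. Unitary group integrals in an external field also have a large-dimension transition [12]. The new point here is that this equation limits *every* invariant classifier, at finite size.

**Proof techniques.** Theorem 1 combines the Segal–Bargmann transform [13] with classical representation theory [14, 15]. The converse uses the method of characteristics for resolvents, see e.g. [16]. Lemma 1(b) is a regularized relative of a Procrustes inequality from low-rank optimization [17].

## 3 Background

We measure lengths in units of $\sigma$, so $\sigma=1$. For general $\sigma$, replace $X$ by $X/\sigma$. We write $\|\cdot\|$ for the Frobenius norm and $\Xi$ for a matrix of independent standard normal entries.

### 3.1 Gray-box certificates

Let $\mathbb T\in\{O(D),SO(D)\}$ act by $X\mapsto XR^T$. We identify a base classifier with the indicator $F:\mathbb R^{N\times D}\to\{0,1\}$ of the predicted class, and put $p_F(X)=\mathbf E\,F(X+\Xi)$.

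Fix $p\in(\frac12,1)$. Following [1], a perturbed input $X'$ is **certified** by the tight certificate if

$$\inf\{p_F(X') : F\text{ is }\mathbb T\text{-invariant},\ p_F(X)\ge p\}>\tfrac12 .$$

The orbit-based certificate is the sufficient condition

$$\operatorname{dist}_{\mathbb T}(X,X'):=\min_{R\in\mathbb T}\|X'R^T-X\|<\Phi^{-1}(p),$$

where $\Phi$ is the standard normal distribution function.

### 3.2 Procrustes alignment

Let $x_1\le\dots\le x_D$ be the eigenvalues of $X^TX$, and let $s_{\min}=\sqrt{x_1}$. We call $X$ and $X'$ *aligned* if $X^TX'$ is symmetric and positive semidefinite.

Every pair can be aligned by applying an element of $O(D)$ to $X'$. For an aligned pair, both orbit distances equal $\|X'-X\|$. A *mirror image* of $X$ is a cloud $XR^T$ with $R\in O(D)$ and $\det R=-1$. Its $SO(D)$-distance from $X$ is $2s_{\min}$. These facts follow from the solution of the Procrustes problem [18].

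## 4 Problem setting

We want to describe the tight certified region, and in particular its **reach**

$$r_{\mathbb T}(X,p)=\sup\{\operatorname{dist}_{\mathbb T}(X,X') : X'\text{ is certified}\}.$$

The orbit-based certificate has reach $\Phi^{-1}(p)$. For fixed $p$, it is therefore optimal up to a constant factor exactly when $r_{\mathbb T}$ is bounded.

**Definition 1 (Effective ridge).** For $a>0$, let

$$m_X(\lambda)=\sum_{j=1}^D\frac1{x_j+\lambda},\qquad \lambda_a(X)=\min\{\lambda\ge1 : m_X(\lambda)\le a\}.$$

If $X$ has full column rank, then $m_X(0)=\|X^+\|^2$.

**Definition 2 (Ridge distance).** For $\lambda\ge0$, let

$$d_\lambda(X,X')=\big\|(XX^T+\lambda I)^{1/2}-(X'X'^T+\lambda I)^{1/2}\big\| .$$

This is a metric on $O(D)$-orbits. The metric $d_0$ is within a factor $\sqrt2$ of the orbit distance [19]. Increasing $\lambda$ discounts changes in those directions in which the cloud is thinner than $\sqrt\lambda$.

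Throughout, $\varepsilon\in(0,\frac12]$.

## 5 Closed-form gray-box certificates

### 5.1 Certification methodology

Each row of the gradient of an invariant function is an equivariant vector. To bound how fast $p_F$ can change, we therefore bound the mean of an arbitrary equivariant statistic.

Let $E_1,\dots,E_D$ be independent standard exponential variables, and let

$$\Lambda=\inf\Big\{\lambda>0:\ \sum_k\frac{E_k}{x_k+\lambda}\le1\Big\}.$$

**Theorem 1.** *Let $h$ be a bounded measurable function on $\mathbb R^{N\times D}$ and let $Z=X+\Xi$.*

*(a) Suppose that $h$ is $\mathbb R^D$-valued and $h(YR^T)=Rh(Y)$ for all $Y$ and all $R\in O(D)$. If $u\in\mathbb R^D$ has coordinates $u_j$ in the eigenbasis of $X^TX$, then*

$$\big(u^T\mathbf E\,h(Z)\big)^2\le\mathbf E\|h(Z)\|^2\,\sum_jq_ju_j^2,\qquad q_j=\mathbf E\,\frac{E_j\,x_j}{x_j+\Lambda}.$$

*Moreover, $q_j\le4x_j/(x_j+\lambda)$ for every $\lambda>0$ such that $m_X(\lambda)\ge1$ or $\lambda\le3$.*

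*(b) Suppose that $h$ is real-valued and $h(YR^T)=\det(R)\,h(Y)$ for all $Y$ and all $R\in O(D)$. Then*

$$\big(\mathbf E\,h(Z)\big)^2\le\mathbf E\,h(Z)^2\cdot\Pr\Big[\sum_kE_k/x_k\le1\Big].$$

The proof is in Appendix A. After smoothing, $h$ extends holomorphically to complex matrices, where equivariance imposes linear constraints at every matrix of deficient rank. These constraints are invariant under the larger group $U(D)$, and the extremal problem they define can be solved exactly.

### 5.2 Rotation and reflection invariance

Integrating the resulting gradient bound along the segment between two aligned clouds gives our certificate (proof in Appendix C).

**Theorem 2.** *Let $\lambda=\lambda_{1+\varepsilon}(X)$.*

*(a) Every $O(D)$-invariant classifier satisfies*

$$|p_F(X')-p_F(X)|\le\frac{35}{\varepsilon}\,d_\lambda(X,X').$$

*(b) If $\lambda>1$, every $SO(D)$-invariant classifier satisfies the same bound with $e^{-\varepsilon\lambda/4}$ added to the right-hand side.*

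*(c) If $X'$ is a mirror image of $X$, every $SO(D)$-invariant classifier satisfies*

$$|p_F(X')-p_F(X)|^2\le\Pr\Big[\sum_kE_k/x_k\le1\Big].$$

**Certificate parameters.** These bounds require no group integral. The probability in (c) is at most $\prod_kx_k/D!$. In three dimensions, for example, mirroring a cloud changes the prediction probability by at most $\sqrt{x_1x_2x_3/6}$.

## 6 Tightness

### 6.1 The tight certified region

The constant $1$ in the effective ridge is the correct one: replacing $1+\varepsilon$ by $1-\varepsilon$ turns the sufficient condition into a necessary one (proof in Appendix D).

**Theorem 3.** *There is a constant $C=C(\varepsilon,p)$ such that, for $\mathbb T\in\{O(D),SO(D)\}$ and all $N,D,X$, every certified $X'$ satisfies $d_{\lambda_{1-\varepsilon}(X)}(X,X')\le C$.*

For $O(D)$, Theorems 2 and 3 give

$$\Big\{X':d_{\lambda_{1+\varepsilon}}(X,X')<\tfrac{\varepsilon}{35}\big(p-\tfrac12\big)\Big\}\ \subseteq\ \{X'\text{ certified}\}\ \subseteq\ \big\{X':d_{\lambda_{1-\varepsilon}}(X,X')\le C\big\}.$$

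The two thresholds $1\pm\varepsilon$ correspond to an arbitrarily small relative change of the noise variance. Often the two metrics are equivalent. If $\operatorname{rank}X\le D/2$, for instance, both ridges lie between $D/3$ and $2D$.

### 6.2 Comparison to the orbit-based certificate

We can now answer the question from the introduction (proof in Appendix E).

**Theorem 4.** *There are constants $c,C>0$, depending only on $\varepsilon$ and $p$, such that for all $N\ge D\ge2$ and all $X$,*

$$c\,\lambda_{1+\varepsilon}(X)^{1/4}\ \le\ r_{SO(D)}(X,p)\ \le\ C\,\lambda_{1-\varepsilon}(X)^{1/2}.$$

*Neither exponent can be improved.*

Since $\lambda_{1/2}\le2D$, the orbit-based certificate never loses more than a factor of order $\sqrt D$. In two and three dimensions, its loss at fixed $p$ is thus bounded uniformly over clouds and noise levels. In high dimension there is a phase transition.

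**Corollary 1.** *Consider a sequence of clouds of full column rank with $s_{\min}\to\infty$ and $\|X^+\|\to\kappa<\infty$, and let $\mathbb T=SO(D)$.*

- *If $\kappa<1$, the reach stays bounded.*
- *If $\kappa>1$, the mirror image is eventually certified, so the reach is at least $2s_{\min}\to\infty$.*

*Proof.* If $\kappa<1$, then eventually $\lambda_{1-\varepsilon}=1$ for some fixed $\varepsilon$, and Theorem 4 applies. Let $\kappa>1$. The sum $\sum_kE_k/x_k$ has mean $\|X^+\|^2$ and variance at most $\|X^+\|^2/s_{\min}^2\to0$. Hence the bound in Theorem 2(c) tends to zero. ∎

For isotropic clouds the transition occurs at $\|X\|=\sigma D$. In general no lower bound on $\|X\|/\sigma$ suffices, because sending one singular value to infinity changes $\|X^+\|^2$ by at most $s_{\min}^{-2}$.

### 6.3 Roto-translation invariance

A translation-invariant classifier is a function of the centered cloud. Centered clouds form a copy of $\mathbb R^{(N-1)\times D}$, on which the noise is still isotropic and rotations act as before. As in [1], all results therefore carry over to $E(D)$ and $SE(D)$ after centering $X$ and $X'$, with $N-1$ in place of $N$.

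## 7 Limitations and broader impact

We do not resolve the critical window. When $m_X$ stays close to one over a long range of $\lambda$, the ridges $\lambda_{1+\varepsilon}$ and $\lambda_{1-\varepsilon}$ can be far apart. The constants are not optimized, and those of the converse deteriorate quickly as $\varepsilon\to0$. For $D\in\{2,3\}$, the numerical certificates of [1] remain more accurate than our closed forms. We report no experiments.

**Broader impact.** The effective ridge requires a single singular value decomposition. It indicates in advance whether computing a tight certificate could improve substantially on the orbit-based one.

## 8 Conclusion

We have given dimension-free inner and outer descriptions of the tight certified region for rotation-invariant models. They replace the orbit distance by a ridge distance, with the ridge determined by the spectrum of the clean cloud. For clouds with large singular values, orbit-based certification is near-optimal when $\sigma\|X^+\|<1$ and loses an unbounded factor when $\sigma\|X^+\|>1$.

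## A Proof of Theorem 1

We may assume $N\ge D$, by appending zero rows that $h$ ignores. By equivariance we may also assume that $X^TX$ is diagonal. Put $b=1$ in case (a) and $b=0$ in case (b).

### A.1 Reduction to a projection

The function $\tilde h(Y)=\mathbf E\,h(Y+\Xi)$ extends to an entire function on $\mathbb C^{N\times D}$. Let $\Xi_{\mathbb C}$ have independent standard complex normal entries. Gaussian smoothing maps Hermite polynomials to monomials, which gives the Segal–Bargmann isometry [13]

$$\mathbf E\|\tilde h(X+\Xi_{\mathbb C})\|^2=\mathbf E\|h(X+\Xi)\|^2 .$$

For real $Y$ and real $v\neq0$, the reflection along $v$ fixes $Y_v=Y(I-vv^T/v^Tv)$. Hence $v^T\tilde h(Y_v)=0$ in case (a), and $\tilde h(Y_v)=0$ in case (b). By analytic continuation, this persists for complex $Y,v$ with $v^Tv\ne0$.

Any complex pair with $Wv=0$ and $v\ne0$ is a limit of such pairs with $v^Tv\neq0$: perturb $v$, and replace $W$ by $W(I-vv^*/v^*v)$. Therefore

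$$Wv=0,\ v\neq0\quad\Longrightarrow\quad v^T\tilde h(W)=0\ \text{ in (a)},\qquad\tilde h(W)=0\ \text{ in (b)}.\tag{1}$$

Let $\mathcal F$ be the Fock space of entire functions with squared norm $\mathbf E|f(\Xi_{\mathbb C})|^2$. Its reproducing kernels are $k_W(Y)=e^{\operatorname{tr}W^*Y}$. Put

$$H=e^{-\|X\|^2/2}\,k_X\,\tilde h .$$

Then $\|H\|^2=\mathbf E\|h(Z)\|^2$ and $H(X)=e^{\|X\|^2/2}\,\mathbf E\,h(Z)$.

By (1), $H$ is orthogonal to a subspace $\mathcal K$. In case (a), $\mathcal K\subseteq\mathcal F\otimes\mathbb C^D$ is the closed span of the $k_W\otimes\bar v$ with $Wv=0$. In case (b), $\mathcal K\subseteq\mathcal F$ is the closed span of the $k_W$ with $\operatorname{rank}W<D$. In case (a), Cauchy–Schwarz gives

$$\big(u^T\mathbf E\,h(Z)\big)^2\le\mathbf E\|h(Z)\|^2\,\big(\|u\|^2-K\big),\qquad K=e^{-\|X\|^2}\|P_{\mathcal K}(k_X\otimes u)\|^2.\tag{2}$$

The same holds in case (b) with $u=1$. It remains to compute $K$.

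### A.2 Computing the projection

Write $V^D_\mu$ for the irreducible representation of $U(D)$ with highest weight $\mu$. We use the following classical facts [14, 15].

1. Under $U(N)\times U(D)$ we have $\mathcal F=\bigoplus_\mu\mathcal F_\mu$, where $\mathcal F_\mu\cong V_\mu^N\otimes V^D_\mu$ and $\mu$ runs over partitions with at most $D$ parts.

2. The $\mathcal F_\mu$-component of $k_W$ has squared norm $s_\mu(W^*W)$ divided by the hook product of $\mu$, where $s_\mu$ is the Schur polynomial. Suppose that $\mu_D=0$ and that $W^*W$ has eigenvalues $y_1,\dots,y_{D-1},0$. With $\mathcal V$ the Vandermonde determinant, this squared norm is
$$\frac{\mathcal V(n)\,\det[y_i^{n_a}]}{\mathcal V(y)\prod_an_a!},\qquad n_a=\mu_a+D-1-a\quad(1\le a\le D-1).$$

3. A tensor product of highest weight vectors generates an irreducible representation.

Let $U\in U(D)$ act by $f(Y)\mapsto f(YU)$ on $\mathcal F$ and by $\bar U$ on $\mathbb C^D$. For a unit vector $v\in\mathbb C^D$, let $P_v$ be the projection onto the closed span of $\{k_W:Wv=0\}$. Then $P_vk_X=k_{X(I-vv^*)}$.

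Put $\hat P_v=P_v\otimes\bar vv^T$ in case (a), and $\hat P_v=P_v$ in case (b). The ranges of the $\hat P_v$ span $\mathcal K$, and conjugation by $U$ maps $\hat P_v$ to $\hat P_{Uv}$.

The range of $P_{e_D}$ consists of the functions that do not depend on the last column. Its part in $\mathcal F_\mu$ is zero if $\mu_D>0$. Otherwise it is $V^N_\mu\otimes V_\mu^{D-1}$, where $V_\mu^{D-1}$ is the $U(D-1)$-span of the highest weight vector of $V_\mu^D$. Also, $e_D$ is the highest weight vector for the action by $\bar U$.

By fact 3, the $\mu$-part of $\mathcal K$ is thus $V_\mu^N\otimes V^D_{(\mu_1,\dots,\mu_{D-1},-b)}$. By Schur's lemma and Weyl's dimension formula, the projection onto it is the $\mu$-part of

$$\frac{\dim V^D_{(\mu_1,\dots,\mu_{D-1},-b)}}{\dim V_\mu^{D-1}}\int\hat P_v\,dv=\frac{\prod_a(n_a+1+b)}{(D-1)!}\int\hat P_v\,dv ,$$

where $dv$ is the uniform probability measure on the complex unit sphere.

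Let $y=y(v)$ be the eigenvalues of the compression of $X^TX$ to $v^\perp$. By fact 2,

$$K=\frac{e^{-\|X\|^2}}{(D-1)!}\int|v^Tu|^{2b}\,S(y)\,dv,\qquad S(y)=\sum_{n_1>\dots>n_{D-1}\ge0}\frac{\mathcal V(n)\det[y_i^{n_a}]}{\mathcal V(y)}\prod_a\frac{n_a+1+b}{n_a!},$$

where the factor $|v^Tu|^{2b}$ is absent in case (b).

Write $\mathcal V(n)$ as a determinant of falling factorials $n_a^{(c)}$, $0\le c\le D-2$. We have $(n+1+b)n^{(c)}=n^{(c+1)}+(c+1+b)n^{(c)}$, so the Cauchy–Binet formula gives

$$S(y)=e^{\sum_iy_i}\,\frac{\det\big[y_i^{c+1}+(c+1+b)y_i^c\big]}{\mathcal V(y)} .$$

Expand the determinant column by column. A nonzero term takes the second summand for $c<k$ and the first for $c\ge k$, for some $k$. With $\mathrm e_k$ the elementary symmetric polynomials, we obtain

$$S(y)=e^{\sum_iy_i}\sum_{k=0}^{D-1}(k+b)!\,\mathrm e_{D-1-k}(y)=e^{\sum_iy_i}\int_0^\infty\lambda^be^{-\lambda}\prod_i(y_i+\lambda)\,d\lambda .$$

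Put $w_k=|v_k|^2$ and $a_k=x_k+\lambda$. The vector $w$ has density $(D-1)!$ on the simplex, and the phases of $v$ are independent and uniform. The trace and determinant of the compression satisfy

$$\sum_iy_i=\|X\|^2-\sum_kx_kw_k,\qquad\prod_i(y_i+\lambda)=\prod_ka_k\cdot\sum_k\frac{w_k}{a_k}.$$

Hence

$$K=\int_0^\infty\!\!\int\Big(\lambda\sum_jw_ju_j^2\Big)^b\,e^{-\sum_ka_kw_k}\,\prod_ka_k\cdot\sum_k\frac{w_k}{a_k}\;dw\,d\lambda .$$

The substitution $E_k=a_kw_k$ maps the interior of the domain bijectively onto the set of positive vectors $E$ with $\Lambda>0$. It satisfies $\Lambda=\lambda$, and its Jacobian is $\prod_ka_k\cdot\sum_kw_k/a_k$. Therefore

$$K=\sum_ju_j^2\,\mathbf E\,\frac{\Lambda E_j}{x_j+\Lambda}\ \text{ in (a)},\qquad K=\Pr[\Lambda>0]\ \text{ in (b)}.$$

Since $\mathbf E\,E_j=1$, inserting these values into (2) proves both inequalities.

### A.3 The bound on $q_j$

Now let $w_k=E_k/(x_k+\Lambda)$. Then $\sum_kw_k\le1$ and $q_j=x_j\,\mathbf E\,w_j\le1$. Since $\min(1,3x/\lambda)\le4x/(x+\lambda)$, it suffices to show that $\mathbf E\,w_j\le3/\lambda$. This is clear if $\lambda\le3$.

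Suppose that $m_X(\lambda)\ge1$. Put $\beta_k=1/(x_k+\lambda/2)$ and $T=\sum_k\beta_kE_k$. If $\Lambda\ge\lambda/2$, then $w_j\le\beta_jE_j$. Otherwise $w_j\le1-\sum_{k\neq j}\beta_kE_k$. In both cases,

$$w_j\le\beta_jE_j+(1-T)_+ .$$

Furthermore,

$$\mathbf E\,T-1\ge\sum_k\Big(\beta_k-\frac1{x_k+\lambda}\Big)\ge\frac\lambda4\sum_k\beta_k^2=\frac\lambda4\operatorname{Var}T .$$

Apply $(z-a)_+\le z^2/(4a)$ with $z=\mathbf E\,T-T$ and $a=\frac\lambda4\operatorname{Var}T$. This gives $\mathbf E(1-T)_+\le1/\lambda$. Since $\beta_j\le2/\lambda$, the claim follows. ∎

## B Geometry of the ridge distance

Let $XX^T$ and $X'X'^T$ have eigenpairs $(\alpha_i,u_i)$ and $(\alpha'_j,u'_j)$, and put $A=X'X'^T-XX^T$. Expanding in these two bases gives

$$d_\lambda(X,X')^2=\sum_{i,j}\frac{(u_i^TAu_j')^2}{\big(\sqrt{\alpha_i+\lambda}+\sqrt{\alpha_j'+\lambda}\big)^2}.\tag{3}$$

In particular,

$$\sqrt{\lambda/\lambda'}\;d_\lambda\le d_{\lambda'}\le d_\lambda\qquad(\lambda'\ge\lambda>0).\tag{4}$$

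For fixed $\lambda>0$, define the seminorm

$$\|V\|_X^2=\operatorname{tr}\big(V\,X^TX(X^TX+\lambda)^{-1}V^T\big).$$

It is increasing in $X^TX$ for the semidefinite order, because $x\mapsto x/(x+\lambda)$ is operator monotone.

**Lemma 1.** *Let $\Delta=X'-X$ and $d=d_\lambda(X,X')$.*

*(a) We have $d\le2\|\Delta\|_X+\|\Delta\Delta^T\|/\sqrt\lambda$.*

*(b) If $X$ and $X'$ are aligned, then $\|\Delta\|_{X+t\Delta}\le7d$ for all $t\in[0,1]$, and $\|\Delta\|_\Delta\le7d$.*

*(c) If they are aligned, $\lambda\ge1$ and $d\le C$, then $\|\Delta\Delta^T\|\le C'\sqrt\lambda$. If also $m_X(\lambda)\le1$, then $\|\Delta\|\le C'\sqrt\lambda$. Here $C'$ depends only on $C$.*

*Proof.* (a) Since $A=X\Delta^T+\Delta X'^T$, formula (3) gives $d\le\|\Delta\|_X+\|\Delta\|_{X'}$. We also have

$$\|\Delta\|_X^2=\min_V\big(\|\Delta-V\|^2+\|VX^T\|^2/\lambda\big),$$

with minimizer $V=\lambda\Delta(X^TX+\lambda)^{-1}$. Using the same $V$ for $X'$ gives $\|\Delta\|_{X'}\le\|\Delta\|_X+\|V\Delta^T\|/\sqrt\lambda$. Finally, $0\preceq V\Delta^T\preceq\Delta\Delta^T$.

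(b) Put $Y=(X+X')/2$ and $W=\Delta/2$. Alignment implies that $Y^TW$ is symmetric and $W^TW\preceq Y^TY$. So $Ya\mapsto Wa$ is a symmetric contraction defined on the column space of $Y$. By Krein's theorem [20], every such map extends to a symmetric contraction of the whole space. Call the extension $K$, so that $W=KY$.

Let

$$P=YY^T,\qquad\Pi=P(P+\lambda)^{-1},\qquad B=K\Pi+\Pi K,\qquad e^2=\|W\|_Y^2=\operatorname{tr}(K^2P\Pi).$$

Work in an eigenbasis of $P$, where $P$ and $\Pi$ have eigenvalues $\rho_i$ and $\pi_i$. Since $A=2(KP+PK)$,

$$\langle A,B\rangle=2\sum_{i,j}K_{ij}^2(\rho_i+\rho_j)(\pi_i+\pi_j)\ge4e^2 .$$

The sequences $\rho_i$ and $\pi_i$ are similarly ordered, so $\pi_i\rho_j+\pi_j\rho_i\le\pi_i\rho_i+\pi_j\rho_j$. For $L\in\{K,K^2\}$, this gives

$$\|\Pi LP^{1/2}\|^2\le\operatorname{tr}(L^2P\Pi)\le e^2 .$$

Also $\|K\Pi P^{1/2}\|\le e$ and $\sqrt\lambda\,\|K\Pi\|\le e$. Hence each of $\|BY\|$, $\|BW\|$ and $\sqrt\lambda\|B\|$ is at most $2e$.

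Let $\Sigma$ and $\Sigma'$ be the square roots in Definition 2. Then

$$\|B\Sigma\|^2+\|B\Sigma'\|^2=2\big(\|BY\|^2+\|BW\|^2+\lambda\|B\|^2\big)\le24e^2 .$$

From $A=\Sigma'(\Sigma'-\Sigma)+(\Sigma'-\Sigma)\Sigma$ we get $\langle A,B\rangle\le\sqrt{48}\,de$. Thus $e\le\sqrt3\,d$.

By alignment, both $(X+t\Delta)^T(X+t\Delta)$ and $\Delta^T\Delta$ are at most $4Y^TY$. So both seminorms in (b) are at most $\|\Delta\|_{2Y}\le2\|\Delta\|_Y=4e\le7d$.

(c) By (b), the singular values $\delta_i$ of $\Delta$ satisfy $\sum_i\delta_i^4/(\delta_i^2+\lambda)\le49d^2$. Hence $\delta_i^2\le\max(\lambda,98d^2)$, which yields the bound on $\|\Delta\Delta^T\|$.

Now use the eigenbasis of $X^TX$. The columns of $\Delta$ with $x_j>\lambda$ contribute at most $2\|\Delta\|_X^2$ to $\|\Delta\|^2$. If $m_X(\lambda)\le1$, there are at most $2\lambda$ other columns. By Cauchy–Schwarz, they contribute at most $\sqrt{2\lambda}\,\|\Delta^T\Delta\|$. ∎

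## C Proof of Theorem 2

**Part (a).** We allow $F$ to take values in $[0,1]$. We may assume that $X$ and $X'$ are aligned and that $d=d_\lambda(X,X')\le\varepsilon/35$. Let $\Delta=X'-X$ and $X_t=X+t\Delta$.

First we show that $m$ changes little along this segment. By Cauchy–Schwarz and Lemma 1(b),

$$\Big|\frac{d}{dt}m_{X_t}(\lambda)\Big|\le2\|\Delta\|_{X_t}\sqrt{\operatorname{tr}(X_t^TX_t+\lambda)^{-3}}\le\frac{14d}\lambda\sqrt{m_{X_t}(\lambda)} .$$

So $\sqrt{m_{X_t}(\lambda)}$ changes by at most $\varepsilon/5$. If $\lambda>1$, then $m_X(\lambda)=1+\varepsilon$, and therefore

$$m_{X_t}(\lambda)\ge1+\varepsilon/2\qquad(0\le t\le1).\tag{5}$$

Let $\delta=\varepsilon/3$ and $F_1(Y)=\mathbf E\,F(Y+\sqrt\delta\,\Xi)$. Then $\|\nabla F_1\|\le(2\pi\delta)^{-1/2}$, every row of $\nabla F_1$ is equivariant, and

$$\nabla p_F(X_t)=\mathbf E\,\nabla F_1\big(X_t+\sqrt{1-\delta}\,\Xi\big).$$

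Apply Theorem 1(a) to each row, with cloud $X_t/\sqrt{1-\delta}$ and ridge $\lambda/(1-\delta)$. Its condition holds: either $\lambda=1\le3(1-\delta)$, or $(1-\delta)m_{X_t}(\lambda)\ge1$ by (5). Summing over the rows with Cauchy–Schwarz gives

$$|\langle\nabla p_F(X_t),\Delta\rangle|\le\frac{2\|\Delta\|_{X_t}}{\sqrt{2\pi\delta}}\le\frac{10d}{\sqrt\varepsilon}\le\frac{35d}\varepsilon .$$

Integration over $t$ proves (a).

**Parts (b) and (c).** Fix a reflection $R$ and put $F_\pm(Y)=\frac12\big(F(Y)\pm F(YR^T)\big)$. Then $F_+$ is $O(D)$-invariant with values in $[0,1]$. The function $F_-$ satisfies the hypothesis of Theorem 1(b), and $|F_-|\le\frac12$.

For a mirror image, $p_F(X)-p_F(X')=2p_{F_-}(X)$, which proves (c).

For (b), Markov's inequality gives

$$\Pr\Big[\sum_kE_k/x_k\le1\Big]\le e^\lambda\prod_k\frac{x_k}{x_k+\lambda}\le e^{-\lambda(m_X(\lambda)-1)} .$$

We may again assume $d\le\varepsilon/35$. By (5), both $|p_{F_-}(X)|$ and $|p_{F_-}(X')|$ are then at most $\frac12e^{-\varepsilon\lambda/4}$. Applying (a) to $F_+$ completes the proof. ∎

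## D Proof of Theorem 3

An $O(D)$-invariant classifier is also $SO(D)$-invariant, so it suffices to treat $O(D)$.

Let $X'$ be certified, and let $T$ be an invariant 1-Lipschitz function. By Gaussian concentration [21], the set

$$\Big\{T\le\mathbf E\,T(X+\Xi)+\sqrt{2\log\tfrac1{1-p}}\Big\}$$

has probability at least $p$ under $X+\Xi$. It therefore has probability greater than $\frac12$ under $X'+\Xi$. Applying concentration again, and repeating the argument for $-T$, we get

$$|\mathbf E\,T(X'+\Xi)-\mathbf E\,T(X+\Xi)|\le L\quad\text{for all invariant 1-Lipschitz }T,\tag{6}$$

where $L=\sqrt{2\log(1/(1-p))}+\sqrt{2\log2}$. Theorem 3 thus follows from the next statement.

**Proposition 1.** *If $\lambda\ge1$, $m_X(\lambda)\le1-\varepsilon$ and (6) holds, then $d_\lambda(X,X')\le C(\varepsilon,L)$.*

Below, $C$ denotes constants depending only on $\varepsilon$ and $L$. We will use the following consequence of comparison with $\dot u=u^2$. For continuous $u\ge0$ on $[0,t_0]$, with $t_0\le1$,

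$$u(t)\le1-\frac\varepsilon2+\int_0^tu^2\ \text{ for all }t\quad\Longrightarrow\quad u\le\frac2\varepsilon .\tag{7}$$

### D.1 Square clouds

Let $N=D$ and $\Omega=\Omega(Z,\eta)=(ZZ^T+\eta^2)^{-1}$. The plan is to use (6) to show that the mean resolvents of the two noisy clouds are close, and then to remove the noise.

**The evolution equation.** Summing second derivatives over the entries of $Z$ gives

$$\tfrac12\nabla^2(\eta\Omega)=\eta\operatorname{tr}\Omega\cdot\partial_\eta(\eta\Omega)+2\eta\,ZZ^T\Omega^3,\qquad\partial_\eta(\eta\Omega)=(ZZ^T-\eta^2)\Omega^2,\tag{8}$$

where $\nabla^2$ is the Laplacian. For $Z=X+\sqrt t\,\Xi$ and $t\in[0,1]$, define

$$\Gamma(t,\eta)=\mathbf E\,\eta\Omega,\qquad\nu(t,\eta)=\mathbf E\operatorname{tr}\Omega,\qquad\chi(t,\eta)=\mathbf E\operatorname{tr}\Omega^3\le\nu/\eta^4 .$$

Primes denote the same quantities for $X'$. The heat equation gives $\partial_t\Gamma=\eta\nu\,\partial_\eta\Gamma+\mathcal E$, where

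$$\mathcal E=\eta\,\mathbf E\big[(\operatorname{tr}\Omega-\nu)\,\partial_\eta(\eta\Omega)\big]+2\eta\,\mathbf E\big[ZZ^T\Omega^3\big].$$

By the Gaussian Poincaré inequality [21], $\operatorname{Var}\operatorname{tr}\Omega\le4\chi$. We also have $-\Omega\preceq\partial_\eta(\eta\Omega)\preceq\Omega\preceq\eta^{-2}I$. Cauchy–Schwarz then gives

$$\|\mathcal E\|\le2\sqrt{\chi\nu}+2\sqrt\chi,\qquad|\operatorname{tr}\mathcal E|/\eta\le2\sqrt{\chi(\nu^2+4\chi)}+2\sqrt{\chi\nu}.$$

For $\eta\ge1$, both are at most $C_0(1+\nu)\sqrt\chi$, with an absolute constant $C_0$.

A *characteristic* is a solution of $\dot\eta_t=-\eta_t\,\nu(t,\eta_t)$. Along it, while $\eta_t\ge1$,

$$\dot\Gamma=\mathcal E,\qquad|\dot\nu-\nu^2|=|\operatorname{tr}\mathcal E|/\eta_t\le C_0(1+\nu)\sqrt\nu/\eta_t^2 .\tag{9}$$

**A bound at time one.** Start a characteristic at time $0$ from $\eta_*=C_1\sqrt\lambda$, where $C_1\ge1$. Initially $\nu\le1-\varepsilon$. While $\nu\le4/\varepsilon$, we have $\eta_t\ge\eta_*e^{-4/\varepsilon}$. Choose $C_1=C_1(\varepsilon)$ so large that, in this range, $\eta_t\ge1$ and the last bound in (9) is at most $\varepsilon/2$.

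By (7), $\nu$ stays below $2/\varepsilon$ up to time one. Since $\nu$ decreases in $\eta$, we obtain $\nu(1,\eta)\le2/\varepsilon$ for all $\eta\ge\eta_*$.

The function $\psi=\sqrt{\operatorname{tr}\Omega}$ is invariant and $\eta^{-2}$-Lipschitz in $Z$. By (6), its means under $X+\Xi$ and $X'+\Xi$ differ by at most $L/\eta^2$. Its variances are at most $\eta^{-4}$. So at time one, for $\eta\ge\eta_*$,

$$\nu'\le C,\qquad|\nu-\nu'|\le C\,|\mathbf E\psi-\mathbf E'\psi|+\eta^{-4}.\tag{10}$$

**Closeness at time one.** In a direction $V$, the derivatives of $\eta\Omega$ and of $\psi$ have norm at most $2\|\Omega ZV^T\|/\eta$. The singular value decomposition of $Z$ shows that

$$\int_0^\infty\eta\,\|\Omega ZV^T\|^2\,d\eta\le\tfrac12\|V\|^2 .$$

Hence $Z\mapsto(\eta\Omega,\psi)$ is an invariant 2-Lipschitz map into $L^2(\eta^3d\eta)$, on any bounded interval above $\eta_*$. Apply (6) to its linear functionals, let the interval grow, and use (10). This gives

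$$\int_{\eta_*}^\infty\big(\|\Gamma-\Gamma'\|^2+|\nu-\nu'|^2\big)(1,\eta)\;\eta^3d\eta\le C .\tag{11}$$

**Removing the noise.** For $\eta\ge\eta_*$, follow the characteristic of $X$ backwards from $(1,\eta)$ to a point $(0,\omega)$. Define $\omega'$ in the same way for $X'$.

By (9), $\dot\nu$ is bounded below by an absolute constant. So along both curves $\nu\le C$ (respectively $\nu'\le C$), and $\eta\le\eta_t\le C\eta$. Put

$$e(\eta)=\int_0^1\big(\sqrt{\chi(t,\eta)}+\sqrt{\chi'(t,\eta)}\big)\,dt .$$

We have $\int_{\eta_*}^\infty\eta^3\chi(t,\eta)\,d\eta\le\frac12\nu(t,\eta_*)$. On the characteristic through $(1,\eta_*)$, we also have $\nu(t,\eta_*)\le(\eta_t/\eta_*)^2\nu(t,\eta_t)\le C$. The same holds for $X'$, so

$$\int_{\eta_*}^\infty e(\eta)^2\,\eta^3d\eta\le C .\tag{12}$$

Now integrate $\dot\Gamma=\mathcal E$ and $\dot\eta_t=-\operatorname{tr}\Gamma$, using that $\chi$ decreases in $\eta$. This gives

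$$\|\omega\,\Omega(X,\omega)-\Gamma(1,\eta)\|\le Ce(\eta),\qquad|\omega-\eta-\eta\,\nu(1,\eta)|\le C\eta\,e(\eta),$$

and the same bounds for $X'$.

For $\zeta$ between $\omega$ and $\omega'$, we have $\operatorname{tr}\Omega(X',\zeta)\le C\nu'(0,\omega')\le C$. Hence $\|\partial_\zeta(\zeta\,\Omega(X',\zeta))\|\le C/\eta$, and we may replace $\omega'$ by $\omega$ at a cost of $C|\omega-\omega'|/\eta$. We conclude that

$$\omega\,\|\Omega(X,\omega)-\Omega(X',\omega)\|\le C\big(\|\Gamma-\Gamma'\|+|\nu-\nu'|\big)(1,\eta)+Ce(\eta).$$

Square this, integrate using (11) and (12), and recall that $\eta\le\omega\le C\eta$. In the notation of (3),

$$\sum_{i,j}(u_i^TAu_j')^2\int_{\eta_*}^\infty\frac{\eta^5\,d\eta}{(\alpha_i+\eta^2)^2(\alpha_j'+\eta^2)^2}\le C .$$

The range $\eta^2\ge\alpha_i+\alpha_j'+\eta_*^2$ contributes at least $\frac1{32}(\alpha_i+\alpha'_j+\eta_*^2)^{-1}$ to the integral. So $d_{\eta_*^2}(X,X')\le C$ by (3), and $d_\lambda(X,X')\le C$ by (4).

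### D.2 Rectangular clouds

By (4), we may assume that $\lambda$ exceeds a large constant $\lambda_0(\varepsilon,L)$. The constants below do not depend on $\lambda_0$.

Appending zero rows preserves $d_\lambda$. It also preserves (6), as one sees by averaging $T$ over the new rows. So assume $N\ge2D$. If $J\in\mathbb R^{D\times N}$ has orthonormal rows, then the square pair $(JX,JX')$ also satisfies (6).

Apply a common orthogonal transformation on the left and separate ones on the right, and discard zero rows. We may then assume that

$$X=\begin{bmatrix}S\\0\end{bmatrix},\qquad X'=\begin{bmatrix}X_1\\U\end{bmatrix},\qquad S=\operatorname{diag}(\sqrt{x_1},\dots,\sqrt{x_D}).$$

Here $X_1=S+\Delta_1$ is aligned with $S$, and $U$ is $D\times D$ and upper triangular, by a QR decomposition.

Let $\cos^2\theta=1-\varepsilon/2$ and $\tau=\tan\theta$. Take $J=[I,\ 0]$ and $J=[\cos\theta\,I,\ \pm\sin\theta\,I]$. In each case $m_{JX}(\lambda)\le1-\varepsilon/2$. Section D.1, rescaling and (4) give

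$$d_\lambda(S,Y)\le C\qquad\text{for }Y\in\{X_1,\ X_1+\tau U,\ X_1-\tau U\}.$$

In particular, Lemma 1 gives $\|\Delta_1\|_S\le C$ and $\|\Delta_1\Delta_1^T\|\le C\sqrt\lambda$.

Define the norm $[B]^2=\sum_{i,j}B_{ij}^2/(x_i+x_j+\lambda)$. Align any of the three matrices $Y$ with $S$, and call the residual $\Delta$. By Lemma 1,

$$[YY^T-S^2]\le2\|\Delta\|_S+\|\Delta\Delta^T\|/\sqrt\lambda\le C .$$

Taking linear combinations of the three matrices $YY^T-S^2$ yields

$$[UU^T]\le C,\qquad[UX_1^T+X_1U^T]\le C .\tag{13}$$

Put $a=\|U\|_S$ and $\beta=\|UU^T\|/\sqrt\lambda$. Since $U$ is upper triangular and the $x_j$ increase, $a\le\sqrt2\,[US+SU^T]$. Also

$$[U\Delta_1^T]^2\le\|UU^T\|\,\|\Delta_1\Delta_1^T\|/\lambda\le C\beta .$$

So (13) gives $a\le C(1+\sqrt\beta)$.

Split $U=U_s+U_l$ into the columns with $x_j\le\lambda$ and the remaining ones. Then $\|U_l\|^2\le2a^2$. By triangularity, $U_s$ is supported on the rows with $x_i\le\lambda$. The corresponding principal block of $UU^T$ dominates $U_sU_s^T$, so $\|U_sU_s^T\|\le\sqrt{3\lambda}\,[UU^T]$. Therefore

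$$\beta\le C+2a^2/\sqrt\lambda\le C+C\beta/\sqrt\lambda .$$

For $\lambda_0$ large, this forces $\beta\le C$ and then $a\le C$. Lemma 1(a), applied to the residual with blocks $\Delta_1$ and $U$, gives $d_\lambda(X,X')\le C$. This proves Proposition 1 and Theorem 3. ∎

## E Proof of Theorem 4

We first show that handedness survives the noise below the threshold.

**Lemma 2.** *If $S$ is square and $m_S(0)\le1-\varepsilon$, then $\det(S+\Xi)$ has the sign of $\det S$ with probability at least $1-C(\varepsilon)/s_{\min}(S)^2$.*

*Proof.* Let $Z_t$ be a matrix Brownian motion started at $S$, and put $M_k=\operatorname{tr}(Z_tZ_t^T)^{-k}$. Dividing (8) by $\eta$ and setting $\eta=0$ gives $\frac12\nabla^2\Omega=\Omega\operatorname{tr}\Omega+2\Omega^2$. The squared norms of the partial derivatives of $\Omega$ sum to at most $4M_1M_2$. Since $M_3\le M_1M_2$, it follows that

$$\tfrac12\nabla^2M_1=M_1^2+2M_2,\qquad\|\nabla M_1\|^2=4M_3,\qquad\tfrac12\nabla^2M_2\le10M_1M_2 .$$

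Stop the process when $M_1$ reaches $4/\varepsilon$. By Itô's formula and Gronwall's inequality, the stopped process satisfies

$$\mathbf E\,M_2\le e^{40/\varepsilon}M_2(0)\le e^{40/\varepsilon}/s_{\min}^2\qquad(t\le1).$$

Apply Markov's inequality to $2\int M_2\,dt$ and Doob's inequality to the martingale part of $M_1$. With the stated probability, both stay below $\varepsilon/4$. On that event, (7) gives $M_1\le2/\varepsilon$. So the process is not stopped before time one, $Z_t$ stays invertible, and its determinant keeps its sign. ∎

**Upper bound.** Let $\lambda=\lambda_{1-\varepsilon}(X)$ and let $X'$ be certified. By Theorem 3 and Lemma 1(c), some $R\in O(D)$ satisfies $\|X'R^T-X\|\le C_1\sqrt\lambda$. If $\det R=1$, we are done. Otherwise,

$$\operatorname{dist}_{SO(D)}(X,X')\le C_1\sqrt\lambda+2s_{\min}.$$

It therefore suffices to rule out $\det R=-1$ together with $s_{\min}>C_2\sqrt\lambda$, for a large constant $C_2(\varepsilon,p)$.

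Suppose both hold. Let $J$ have orthonormal rows spanning the column space of $X$, with $\det(JX)>0$. The segment from $JX$ to $JX'R^T$ contains no singular matrix, so $\det(JX')<0$.

We have $m_{JX}(0)\le(1+C_2^{-2})(1-\varepsilon)$. The singular values of $JX'$ are at least $1-C_1/C_2$ times those of $JX$. For large $C_2$, Lemma 2 thus applies to both matrices with $\varepsilon/2$, and with failure probability at most $1-p$.

The $SO(D)$-invariant classifier $F(Z)=\mathbf 1[\det(JZ)>0]$ then has $p_F(X)\ge p$ and $p_F(X')<\frac12$. This contradicts the assumption that $X'$ is certified.

**Lower bound.** Let $\lambda=\lambda_{1+\varepsilon}(X)$. The reach is always at least $\Phi^{-1}(p)$, so we may assume that $\lambda$ exceeds a large constant. By Theorem 2(b), there is then a $c=c(\varepsilon,p)>0$ such that every $X'$ with $d_\lambda(X,X')\le2c^2$ is certified.

If $s_{\min}\ge c\lambda^{1/4}$, take a mirror image. It has $d_\lambda=0$ and orbit distance $2s_{\min}$.

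Otherwise, increase the smallest singular value of $X$ by $c\lambda^{1/4}$, which is possible because $N\ge D$. The resulting cloud is aligned with $X$, so its orbit distance is $c\lambda^{1/4}$. It satisfies $d_\lambda\le\frac32c^2$.

**Sharpness of the exponents.** In both examples below, $D\to\infty$ and $\lambda_{1\pm\varepsilon}$ are of order $D$.

For $X=0$, let $X'$ have all $D$ singular values equal to a small constant. It is certified by Theorem 2(b), and its orbit distance is of order $D^{1/2}$.

Now let $x_1=0$ and $x_2=\dots=x_D=D/2$. Since $s_{\min}=0$, the two orbit distances from $X$ coincide. Let $\Delta$ be the aligned residual of a certified $X'$. Theorem 3 and Lemma 1 give $\|\Delta\|_X\le C$ and $\|\Delta\Delta^T\|\le C\sqrt D$. The first bound shows that columns $2,\dots,D$ of $\Delta$ have bounded total norm. The second shows that the first column has norm $O(D^{1/4})$. So the reach is $O(D^{1/4})$. ∎
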